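\documentclass[letterpaper, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Physical State Observation for Unknown Linear Systems with Independent Non-Gaussian Disturbances: An Adaptive Observer and the Local Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive observer of physical states is proposed for observable single-input single-output linear systems of known order with entirely unknown matrices. In place of a known parametrization, it is assumed that each state equation carries its own unmeasured, independent, non-Gaussian white disturbance with finite twelfth moment. The output is measured in white Gaussian noise, and the control is persistently exciting and keeps the moments of the trajectories bounded. The observer (\emph{i}) is finite-dimensional, (\emph{ii}) identifies the similarity matrix from sixth-order cumulants, and (\emph{iii}) converges in probability to the Kalman--Bucy estimate of the physical state, up to the unidentifiable order and scale of the coordinates. Uniformly near a given system its error is of order $t^{-1/(4\rho-2)}$, where $\rho$ is the largest relative degree from a state equation to the output. For $\rho\ge2$ and disturbances that include Poisson shocks, a matching lower bound on the relative error is proved for all observers and control laws.
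\end{abstract}

\section{Introduction}

Classical adaptive observers \cite{CL,Kr} work in the observer canonical form and return a virtual state $\xi=Tx\in\R^n$. Applications need the physical state $x$. The obstacle is that a change of state coordinates leaves the transfer function unchanged, so the response to the control does not reveal the similarity matrix $T$.

Glushchenko and Lastochkin \cite{GL0,GL} overcome this obstacle with prior knowledge. The system matrices are taken to be known functions of parameters $\theta$ that are determined by the transfer function. The mappings from its coefficients to $\theta$, and from $\theta$ to $T^{-1}$, are required to be known and to admit a division-free form. In \cite{GL} this is combined with the parameter estimation-based design \cite{Or} to obtain an exponentially convergent estimate $\hat x=\hat T_I\hat\xi$, where $\hat T_I$ estimates $T^{-1}$. Disturbances generated by exosystems are treated in \cite{GL2,GL3}. Two limitations remain:
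\begin{enumerate}
\item[\textbf{S1.}] a transfer function has $2n$ coefficients, so at most $2n$ independent unknowns are allowed among the $n^2+2n$ entries of the system matrices;
\item[\textbf{S2.}] these results do not show how accurately $T$, and hence $x$, can be learned under persistent noise.
\end{enumerate}

The aim of this study is to show that disturbances can replace the prior knowledge, and to find the exact rate at which they do so. The starting point is that the $i$-th column of $T$ is the numerator of the transfer function from a disturbance in the $i$-th physical equation to the output. If these disturbances are independent and non-Gaussian, the $n$ numerators can be separated from one scalar record.

The principle that non-Gaussianity fixes a basis comes from independent component analysis \cite{Co}. It has been applied to state-space models with an output matrix of full column rank \cite{ZH}, to parts of autoregressive models with no more hidden than measured components \cite{Ge}, and to generic L\'evy-driven models observed through snapshots of the whole state \cite{RH}. Higher-order spectra determine a single channel up to scale and delay \cite{LR}, and cumulant tensors identify several discrete-time finite impulse response channels from one output \cite{FCF,DL}. The design below borrows these ideas, together with modulating functions \cite{Sh} and the eigenvalue method for three-way arrays \cite{LRA}. The rate resembles the one for finite mixtures \cite{HK}, and the lower bound uses a $\chi^2$ computation familiar from that field \cite{WY}. As far as is known, the following features are new:
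\begin{enumerate}
\item[\textbf{F1.}] Under independent non-Gaussian disturbances and a stabilizing, exciting control (Assumptions 1--3), a finite-dimensional observer recovers from one sensor the Kalman--Bucy estimate of the physical state, up to order and scale. No structure is imposed on the matrices.
\item[\textbf{F2.}] The local minimax rate for the normalized $i$-th column of $T$ is exactly $t^{-1/(4\rho_i-2)}$, where $\rho_i$ is the relative degree from the $i$-th equation to the output. The worst case is taken over nearby systems and over disturbance laws.
\item[\textbf{F3.}] The observer attains this rate with statistics of order six. Stationary statistics of order at most five do not suffice in general.
\end{enumerate}

Two definitions are needed below.

\textbf{Definition 1.} \emph{A matrix is monomial if it is the product of a permutation matrix and a nonsingular diagonal matrix.}

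\textbf{Definition 2.} \emph{A process satisfies $X(t)=O_P(r(t))$ uniformly over a class of systems if}
\[
\lim_{L\to\infty}\limsup_{t\to\infty}\ \sup\,\mathbb P\{\|X(t)\|>Lr(t)\}=0,
\]
\emph{where the supremum is taken over the class.}

Throughout, $D$ is the time derivative, $\lesssim$ denotes inequality up to a constant factor, and polynomials are identified with their coefficient vectors.

\section{Problem Statement}

Systems of known order $n\ge2$ are considered:
\begin{equation}\label{sys}
\begin{aligned}
dx&=(Ax+Bu)\,dt+dw+d\beta,\\
dY&=C\T x\,dt+\sigma\,dv.
\end{aligned}
\end{equation}
The second equation describes the output $C\T x$ measured in white noise. The triple $\Sigma=(A,B,C)$, the number $\sigma>0$ and the laws of $w$, $\beta$, $x(0)$ are unknown. Only the scalar signals $u$ and $Y$ are available. The control is generated from the past of $Y$ by a causal law for which the loop is well posed pathwise. Open-loop signals and linear dynamic feedback are examples.

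\textbf{Assumption 1.} \emph{The pair $(C\T,A)$ is observable, and $w_1,\dots,w_n,\beta,v,x(0)$ are independent. Each $w_i$ is a zero-mean non-Gaussian L\'evy process with $\E w_i^{12}(1)<\infty$. The process $\beta$ is a zero-mean Brownian motion in $\R^n$ with arbitrary, possibly zero, covariance, and $v$ is a standard Brownian motion.}

\textbf{Assumption 2.} \emph{$\sup_{t\ge0}\E\left(\|x(t)\|^6+u^6(t)\right)<\infty$.}

A typical $w_i$ is a train of random shocks. The sixth cumulant $\kappa_i$ of $w_i(1)$ is the sixth moment of its L\'evy measure \cite{Sa}, so $\kappa_i>0$. The covariance $Q$ of $w(1)+\beta(1)$ is positive definite.

Under noise $x$ cannot be recovered exactly even from a known model. The benchmark is therefore the steady-state Kalman--Bucy filter built from the true model:
\begin{equation}\label{kf}
dx^*=(Ax^*+Bu)\,dt+L(dY-C\T x^*dt),
\end{equation}
where $x^*(0)=0$, $L=\Pi C/\sigma^2$, and $\Pi$ is the stabilizing solution of $A\Pi+\Pi A\T+Q=\Pi CC\T\Pi/\sigma^2$.

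For any monomial $\Lambda$ the state $\Lambda x$ obeys a model that meets the same assumptions and produces the same data. Thus the order and the units of the coordinates cannot be learned. The goal is to find an estimate such that, for a constant monomial $\Lambda$,
\begin{equation}\label{goal}
\hat x(t)-\Lambda x^*(t)\to0\quad\text{in probability},
\end{equation}
and to determine the best possible rate.

\section{Main Result}

Let $\xi=Tx$ be the state of the observer canonical form:
\begin{equation}\label{can}
\begin{aligned}
d\xi&=(A_c\xi+\psi_bu)\,dt+T\,d(w+\beta),\\
dY&=C_0\T\xi\,dt+\sigma\,dv,\qquad A_c=A_0+\psi_aC_0\T,
\end{aligned}
\end{equation}
where $A_0$ is the upper shift matrix and $C_0\T=[1\ 0\ \cdots\ 0]$. With $\mathbf m(s)=[s^{n-1}\ \cdots\ s\ \ 1]$, put
\begin{equation}\label{pol}
\begin{gathered}
a(s)=s^n-\mathbf m(s)\psi_a,\qquad b(s)=\mathbf m(s)\psi_b,\\
p\T(s)=C\T\mathrm{adj}\{sI-A\}=\mathbf m(s)T.
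\end{gathered}
\end{equation}
The entries $p_1,\dots,p_n$ of $p$ are the columns of $T$, so they are linearly independent. The transfer function from the $i$-th disturbance to the output is $p_i/a$. Its relative degree is
\[
\rho_i=n-\deg p_i=\min\{l\ge1:(C\T A^{l-1})_i\ne0\}.
\]
If one state is measured and no cancellations occur, $\rho_i-1$ is the distance from $x_i$ to the sensor in the graph of $A$.

The parameters $\eta=\mathrm{col}\{\psi_a,\psi_b\}$ are estimated first. For distinct frequencies $\omega_1,\dots,\omega_n>0$ let
\[
\mathsf Y_l=\frac1t\int_0^te^{-\ii\omega_l\tau}dY,\qquad
\mathsf U_l=\frac1t\int_0^te^{-\ii\omega_l\tau}u\,d\tau .
\]
The estimate $\hat\eta(t)$ solves
\begin{equation}\label{eta}
(\ii\omega_l)^n\mathsf Y_l=\mathbf m(\ii\omega_l)\big(\hat\psi_a\mathsf Y_l+\hat\psi_b\mathsf U_l\big),\quad l=1,\dots,n.
\end{equation}
These are $2n$ real linear equations. Their determinant is denoted by $\Delta(t)$.

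\textbf{Assumption 3.} \emph{There is $\Delta_{\min}>0$ such that $\mathbb P\{|\Delta(t)|<\Delta_{\min}\}\to0$.}

Assumptions 2 and 3 hold, for instance, if $(A,B)$ is controllable, $\E\|x(0)\|^6<\infty$, and a stable loop with a strictly proper linear controller is driven by a multisine that gives $u$ a spectral line at each $\omega_l$. Indeed, $(\mathsf Y_l,\mathsf U_l)$ then tends to a nonzero multiple of $(b(\ii\omega_l),a(\ii\omega_l))$. A null vector of the limiting equations gives polynomials $g_1,g_2$ of degree less than $n$ such that $g_1b+g_2a$ vanishes at $2n$ points. Since $a$ and $b$ are coprime, $g_1=g_2=0$.

The information about $T$ is contained in the residual of the input-output equation. Let $\varphi_0\ge0$ be a nonzero even smooth function supported in $(-\frac14,\frac14)$, and let $\varphi(\tau)=(\varphi_0*\varphi_0)(\tau-\frac12)$. For $j=0,1,\dots$ the vector $r_j(\eta)\in\R^{n+1}$ has the entries
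\begin{equation}\label{res}
\begin{aligned}
r_{j,l}={}&\int[(-D)^la(-D)\varphi](\tau-j)\,dY\\
&-\int[(-D)^lb(-D)\varphi](\tau-j)\,u\,d\tau,\quad 0\le l\le n.
\end{aligned}
\end{equation}
Its cumulants are described by the polynomials
\begin{equation}\label{F}
\begin{aligned}
F_2(s_1,s_2)&=\sigma^2a(s_1)a(s_2)+p\T(s_1)Qp(s_2),\\
F_6(s_1,\dots,s_6)&=\sum_{i=1}^n\kappa_i\,p_i(s_1)\cdots p_i(s_6).
\end{aligned}
\end{equation}
For $k=2,6$ let $\mathcal W_k$ be the space of restrictions to the hyperplane $s_1+\dots+s_k=0$ of real symmetric polynomials whose degree in each variable is at most $n$ for $k=2$ and at most $n-1$ for $k=6$. From now on $F_k$ is regarded as an element of $\mathcal W_k$. Let $\mathcal I_k$ be the linear map that sends $s_1^{m_1}\cdots s_k^{m_k}$ to the array
\[
\Big(\int\prod_{j=1}^k(-D)^{l_j+m_j}\varphi\;d\tau\Big)_{0\le l_1,\dots,l_k\le n}.
\]

A class of systems meeting Assumptions 1--3 is called \emph{regular} if:
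\begin{itemize}
\item $\Sigma$ ranges within a compact set of observable triples;
\item $\sigma$, $\|Q\|$ and the moments in Assumptions 1, 2 have a common upper bound;
\item $\sigma$, $\kappa_i$ and $\E w_i^2(1)$ have a common positive lower bound;
\item Assumption 3 holds uniformly.
\end{itemize}

\textbf{Lemma 1.} \emph{The map $\mathcal I_k$ is well defined and injective on $\mathcal W_k$. Let $\hat F_k(t)$ be obtained by applying a fixed linear left inverse of $\mathcal I_k$ to the $k$-th sample cumulants of $r_j(\hat\eta(t))$, $0\le j\le t-1$. Then, uniformly over every regular class,}
\[
\hat\eta-\eta,\quad \hat F_2-F_2,\quad \hat F_6-F_6\quad\text{are}\quad O_P(t^{-1/2}).
\]

\emph{The proofs of the lemmas and theorems are collected in the Appendix.}

The restriction to the hyperplane is the central difficulty. Replacing $p_i(s)$ by $e^{\eps s}p_i(s)$ does not change $F_6$ there, because a time shift of an unmeasured disturbance is invisible. Only the constraint $\deg p_i<n$ removes this freedom, and it does so weakly when $\rho_i$ is large.

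Write $\mathbf z=\mathrm{col}\{1,z^2,\dots,z^{2n-2}\}$, and similarly $\mathbf z_1,\mathbf z_2$. For real design parameters $c,c'$ define $v_i\in\R^n$ and $\mu_i$ by
\[
\begin{gathered}
p_i(-2c+z)\,p_i(-2c-z)=\mathbf z\T v_i,\\
\mu_i=p_i(4c+c')\,p_i(4c-c')/p_i^2(4c).
\end{gathered}
\]
The pair $(c,c')$ is \emph{admissible} for $\Sigma$ if all $p_i(c)p_i(4c)$ are nonzero, the $v_i$ are linearly independent, and the $\mu_i$ are distinct. The states are then numbered so that $\mu_1<\dots<\mu_n$, and their units are fixed by
\begin{equation}\label{gauge}
\bar p_i=\frac{p_i}{p_i(c)},\quad \Lambda=\mathrm{diag}\{p_i(c)\},\quad \bar T=T\Lambda^{-1}.
\end{equation}
The columns $\bar p_i$ of $\bar T$ are estimated in three steps.

\emph{Step 1 (separation).} Define the symmetric matrix $\mathcal M(z)$ by
\begin{multline*}
\mathbf z_1\T\mathcal M(z)\mathbf z_2=\hat F_6(-2c+z_1,\,-2c-z_1,\\
-2c+z_2,\,-2c-z_2,\,4c+z,\,4c-z).
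\end{multline*}
Solve $\mathcal M(c')\ell=\mu\mathcal M(0)\ell$ and sort the eigenvectors $\ell_1,\dots,\ell_n$ by increasing eigenvalue.

\emph{Step 2 (recovery up to a shift).} Define the vector $G(z,\zeta)$ by
\begin{multline*}
\mathbf z_1\T G(z,\zeta)=\hat F_6(-2c+z_1,\,-2c-z_1,\\
c+z+\zeta,\,c-\zeta,\,c-z,\,c),
\end{multline*}
and compute, up to order $2n-1$, the power series
\[
\hat E_i(z)=\exp\int_0^z\frac{\ell_i\T\partial_\zeta G(z',0)}{\ell_i\T G(z',0)}\,dz'.
\]

\emph{Step 3 (removal of the shift).} Let $\hat\lambda_i$ be a real global minimizer of the univariate polynomial
\begin{equation}\label{J}
J_i(\lambda)=\sum_{l=n}^{2n-1}\Big([z^l]\,e^{\lambda z}\hat E_i(z)\Big)^2,
\end{equation}
where $[z^l]$ extracts a coefficient. Define $\hat p_i(c+z)$ as the part of $e^{\hat\lambda_iz}\hat E_i(z)$ of degree less than $n$, and set $\hat T=[\hat p_1\ \cdots\ \hat p_n]$.

\textbf{Lemma 2.} \emph{Let $\Sigma_0$ be observable with relative degrees $\rho_i$. All pairs $(c,c')$ outside an algebraic curve are admissible for $\Sigma_0$. For each admissible pair there is a neighbourhood of $\Sigma_0$ on which, for small $\delta=\|\hat F_6-F_6\|$,}
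\[
\|\hat p_i-\bar p_i\|\lesssim\delta^{1/(2\rho_i-1)},
\]
\emph{uniformly in $\Sigma$ and in $\kappa_1,\dots,\kappa_n$ from compact subsets of $(0,\infty)$.}

In particular, a pair drawn from any probability density is admissible with probability one.

The filter gain comes from $F_2$. By the spectral factorization identity of the Kalman--Bucy filter \cite{KSH},
\begin{equation}\label{sf}
F_2(s,-s)=\sigma^2f(s)f(-s),
\end{equation}
where $f(s)=\det\{sI-A+LC\T\}=s^n+\mathbf m(s)K$ is Hurwitz and $K=TL-\psi_a$. Let $\hat K$ be defined in the same way by the monic Hurwitz factor of $\hat F_2(s,-s)$.

At each time $t_m=2^m$ the estimates $\hat\eta,\hat K,\hat T$ are frozen, and a copy of the following filter is started from $\hat\xi(t_m)=0$:
\begin{equation}\label{obs}
\begin{gathered}
d\hat\xi=\big((A_0-\hat KC_0\T)\hat\xi+\hat\psi_bu\big)dt+(\hat K+\hat\psi_a)\,dY,\\
\hat x=\hat T^{-1}\hat\xi.
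\end{gathered}
\end{equation}
This copy supplies $\hat x(t)$ for $2t_m\le t<4t_m$, so two copies run at a time. If some operation is undefined, the corresponding estimates are set to zero.

The observer is finite-dimensional. Indeed, $r_j(\eta)$ is affine in $\eta$ and linear in $4n+1$ window integrals of $dY$ and $u$. It is enough to store the running averages of the monomials of degree at most six in these integrals, which takes $O(n^6)$ states.

\textbf{Theorem 1.} \emph{Let $\Sigma_0$ be observable with relative degrees $\rho_i$, let $\rho=\max_i\rho_i$, and let $(c,c')$ be admissible. There is a neighbourhood of $\Sigma_0$ such that, uniformly over every regular class with matrices in this neighbourhood, the observer \eqref{obs} achieves the goal \eqref{goal} with}
\begin{equation}\label{up}
\begin{aligned}
\hat p_i(t)-\bar p_i&=O_P\big(t^{-1/(4\rho_i-2)}\big),\\
\hat x(t)-\Lambda x^*(t)&=O_P\big(t^{-1/(4\rho-2)}\big).
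\end{aligned}
\end{equation}

\textbf{Corollary.} \emph{If two systems \eqref{sys} of order $n$ meet Assumptions 1--3 and produce the same law of $(u,Y)$, then their triples $(A,B,C)$ are related by a monomial change of coordinates.}

Indeed, for a pair $(c,c')$ admissible for both systems, the limits $\eta$ and $\bar T$ of the estimates must coincide. Thus $n^2+n$ parameters, and the whole graph of $A$, are determined by one sensor.

The exponents in \eqref{up} might seem to be an artefact of using cumulants. The next theorem shows that no estimator, even one that stores the whole record, and no choice of the control can improve them.

\textbf{Theorem 2.} \emph{Let $\Sigma_0$ be observable and $(c,c')$ admissible. Fix $i$, $\sigma>0$ and laws of $w_1,\dots,w_n$ as in Assumption 1, with $w_i$ a compound Poisson process with bounded zero-mean jumps. Then there exist $\delta_0>0$ and, for all large $t$, two systems $\Sigma_\pm(t)\to\Sigma_0$, with $\beta(1)$ and $x(0)$ centered Gaussian of bounded covariance, that have the following property. For every control law and every estimate $\hat p_i$ computed from $(u,Y)$ on $[0,t]$, at least one of the two systems satisfies}
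\begin{equation}\label{low1}
\mathbb P\big\{\|\hat p_i-\bar p_i\|\ge\delta_0t^{-1/(4\rho_i-2)}\big\}\ge\tfrac13.
\end{equation}
\emph{If $\rho_i\ge2$, then for every control law and every such estimate $\hat x(t)$, at least one of them satisfies}
\begin{equation}\label{low2}
\mathbb P\big\{\|\hat x-\Lambda x^*\|\ge\delta_0t^{-1/(4\rho_i-2)}|x_i^*|\big\}\ge\tfrac13
\end{equation}
\emph{at time $t$.}

Both systems have the transfer function of $\Sigma_0$. If $(A,B)$ is controllable and the control is the one described after Assumption 3, they lie in one regular class, so the two theorems match. The rate is $t^{-1/2}$, $t^{-1/6}$, $t^{-1/10},\dots$ for $\rho_i=1,2,3,\dots$

\textbf{Remark 1.} \emph{For one fixed system the rate $t^{-1/2}$ is attainable. Let $d<n$ be the least degree for which \eqref{J}, summed from $l=d+1$, has minimum at most $t^{-1/2}$, and use this sum in Step 3. Then both errors in \eqref{up} are $O_P(t^{-1/2})$, as shown in the Appendix. By Theorem 2 this cannot hold uniformly near a system with $\rho\ge2$.}

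\textbf{Remark 2.} \emph{Non-Gaussianity cannot be dropped: if $w$ is a standard Brownian motion, every orthogonal change of coordinates preserves the model class and the data. Nor can order six be lowered. Take a Hurwitz $a$, a deterministic $u$, $\beta=0$, $p_i=s^{i-1}$ for $i\ge3$, and}
\[
(p_1,p_2)=(s+2,\,s-1)\quad\text{or}\quad(s-2,\,s+1).
\]
\emph{Let $w_1,w_2$ have symmetric unit jumps with rates $1$ and $2$. In the stationary regime these two channels contribute $\sum_{i=1}^2 i\prod_{j=1}^k p_i(s_j)/a(s_j)$, with $\sum_js_j=0$, to the cumulant spectrum of even order $k$, and nothing for odd $k$. For $k=2$ the two numerators are equal. For $k=4$ they differ by $12\sum_js_j=0$. Hence all output moments of order at most five coincide, although the physical coordinates are not related by a monomial matrix.}

\section{Example}

The example is analytical; no simulations are reported. Consider a two-mass drive with load speed $x_1$, shaft twist $x_2$ and measured motor speed $x_3$, for which only the kinematic equation is known:
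\[
A=\begin{bmatrix}\theta_1&\theta_2&\theta_3\\-1&0&1\\\theta_4&\theta_5&\theta_6\end{bmatrix},\quad
B=\begin{bmatrix}\theta_7\\0\\\theta_8\end{bmatrix},\quad
C=\begin{bmatrix}0\\0\\1\end{bmatrix}.
\]
For every $\gamma\ne0$ the substitution $x_1'=\gamma x_1+(1-\gamma)x_3$, $x_2'=\gamma x_2$ preserves this family and the output. Therefore, without disturbances, neither $x_1$ nor $x_2$ can be reconstructed in general.

The plant simulated in \cite{GL} corresponds to $\theta=(0,2,0,0,1,0,0,-1)$. For it,
\[
p_1=-1,\quad p_2=s,\quad p_3=s^2+2,
\]
so the relative degrees are $3,2,1$. The choice $c=c'=1$ gives
\[
[v_1\ v_2\ v_3]=\begin{bmatrix}1&4&36\\0&-1&-4\\0&0&1\end{bmatrix},\quad
\mu=\Big(1,\tfrac{15}{16},\tfrac{11}{12}\Big),
\]
and is admissible. Under Assumptions 1--3 the observer converges to $\mathrm{col}\{3x_3^*,x_2^*,-x_1^*\}$.

The known entries then restore the labels and units. The matrices $\bar A=\bar T^{-1}A_c\bar T$ and $\bar C=\bar T\T C_0$ are identified. The motor speed is the coordinate with a nonzero entry in $\bar C$. For this plant, the twist is the only other coordinate whose row in $\bar A$ has two nonzero off-diagonal entries. In the original order, $\Lambda_{33}=1/\bar C_3$, $\Lambda_{22}=\Lambda_{33}\bar A_{23}$ and $\Lambda_{11}=-\Lambda_{22}/\bar A_{21}$. When all entries are treated as unknown, the local minimax rate at this plant is $t^{-1/10}$.

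\section{Conclusion}

Independent non-Gaussian white disturbances in all state equations were shown to determine the physical coordinates of an observable, persistently excited linear system, up to order and scale. A finite-dimensional observer was designed, and the local minimax rate $t^{-1/(4\rho_i-2)}$ for the normalized columns of the similarity matrix was established. In comparison with \cite{GL}, no parametrization or inverse mapping is needed and the limit of $2n$ unknowns disappears. The price is persistent excitation, a stochastic disturbance model and a polynomial rate, which Theorem 2 shows to be unavoidable. Coloured disturbances and the choice of sensor locations are left for future work.

\appendix
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\subsection{Proof of Lemma 1}

By \eqref{pol}, $p\T(s)(sI-A)=a(s)C\T$ and $p\T(s)B=b(s)$. For a smooth deterministic $g$, integration by parts gives
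\begin{equation}\label{A1}
\begin{aligned}
&\int_0^ta(-D)g\,dY-\int_0^t[b(-D)g]\,u\,d\tau\\
&\quad=\int_0^tp\T(-D)g\,d(w+\beta)+\sigma\int_0^ta(-D)g\,dv\\
&\qquad-\big[(p\T(-D)g)\,x\big]_0^t .
\end{aligned}
\end{equation}
For $g=e^{-\ii\omega_l\tau}$ the right-hand side has second moment $O(t)$. Hence $\eta$ satisfies \eqref{eta} up to $O_P(t^{-1/2})$. The coefficients of \eqref{eta} are $O_P(1)$, so Cramer's rule and Assumption 3 give $\hat\eta-\eta=O_P(t^{-1/2})$.

For $g=(-D)^l\varphi(\cdot-j)$ the boundary term vanishes. Thus $r_j(\eta)$ is a fixed linear functional of the noise increments on $(j,j+1)$, and these vectors are independent and identically distributed, whatever the control. For a L\'evy process whose value at time one has $k$-th cumulant $\kappa$, the integrals of $g_1,\dots,g_k$ have joint cumulant $\kappa\int g_1\cdots g_k\,d\tau$. Gaussian terms have zero sixth cumulants. Consequently the $k$-th cumulant array of $r_j(\eta)$ is $\mathcal I_kF_k$.

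Write $\varphi(\tau)=\int\check\varphi(\omega)e^{-\ii\omega\tau}d\omega$. By construction, $e^{-\ii\omega/2}\check\varphi(\omega)$ is nonnegative, and it is positive near zero. Fourier inversion gives
\[
(\mathcal I_kF)_l=2\pi\int F(\ii\omega)\prod_{j=1}^k(\ii\omega_j)^{l_j}\check\varphi(\omega_j)\,d\omega_1\cdots d\omega_{k-1},
\]
where $\sum_j\omega_j=0$. So $\mathcal I_kF$ depends only on the restriction of $F$ to the hyperplane. The weight $\prod_j\check\varphi(\omega_j)$ is nonnegative there and positive near the origin. If $\mathcal I_kF=0$, a linear combination of the entries yields $\int|F(\ii\omega)|^2\prod_j\check\varphi(\omega_j)=0$. Hence $F=0$ in $\mathcal W_k$.

The vectors $r_j(\eta)$ have bounded twelfth moments. By Chebyshev's inequality their sample moments of order at most six have errors $O_P(t^{-1/2})$. Let $I_j$ be the vector of window integrals. By Assumption 2, $\E\|I_j\|^6$ is bounded. When $\|\hat\eta-\eta\|\le1$, replacing $\eta$ by $\hat\eta$ changes the sample moments by at most a constant times
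\[
\|\hat\eta-\eta\|\;\frac1t\sum_{j\le t-1}\big(1+\|I_j\|^6\big)=O_P(t^{-1/2}).
\]
Cumulants are polynomials in moments, which proves the claim. All bounds depend only on the constants of the regular class.

\subsection{Proof of Lemma 2}

\emph{Admissibility.} In the variable $s=z-2c$, the vector $v_i$ represents $p_i(s)p_i(-4c-s)$. After division by $p_i(-4c)$, this polynomial tends to $p_i(s)$ as $c\to\infty$. So the $v_i$ are independent for large $c$, and their determinant is a nonzero polynomial in $c$.

Suppose that $\mu_i\equiv\mu_j$ as functions of $(c,c')$. Differentiating twice at $c'=0$ gives $(p_i'/p_i)'=(p_j'/p_j)'$. Both logarithmic derivatives vanish at infinity, so they coincide and $p_i$, $p_j$ are proportional. This forces $i=j$. Hence the inadmissible pairs lie in the zero set of a nonzero polynomial.

Fix an admissible pair. Choose a compact neighbourhood of $\Sigma_0$ on which observability, admissibility and the order of the $\mu_i$ persist. Shrink it so that, for each $i$, the coefficient of $z^{n-\rho_i}$ in $\bar p_i(c+z)$ is bounded away from zero. Here $\rho_i$ always refers to $\Sigma_0$.

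\emph{Steps 1 and 2.} For the exact $F_6$,
\[
\mathcal M(z)=\sum_i\kappa_i\,p_i(4c+z)p_i(4c-z)\,v_iv_i\T .
\]
Thus $\mathcal M(0)$ is positive definite, the eigenvalues are the $\mu_i$, and $\ell_i\T v_j\ne0$ exactly when $j=i$. Consequently $\ell_i\T G$ is a nonzero constant multiple of $p_i(c+z+\zeta)p_i(c-\zeta)p_i(c-z)$, and Step 2 returns
\[
E_i(z)=e^{-\lambda_iz}\,\bar p_i(c+z),\qquad\lambda_i=p_i'(c)/p_i(c).
\]
The eigenvalues are simple, $\ell_i\T G(0,0)\neq0$, and the result does not depend on the scale of $\ell_i$. Hence the computed coefficients of $\hat E_i$ are smooth functions of $\hat F_6$ near $F_6$. By compactness their errors are uniformly $O(\delta)$.

\emph{Step 3.} It follows that $J_i(\hat\lambda_i)\le J_i(\lambda_i)=O(\delta^2)$. The coefficient with $l=n$ in \eqref{J} is a polynomial in $\lambda$ with leading term $\lambda^n/n!$ and bounded coefficients. Therefore $\eps=\hat\lambda_i-\lambda_i$ is bounded. Write $\bar p_i(c+z)=\sum_{j<n}\alpha_jz^j$, where $\alpha_0=1$. Then
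\begin{equation}\label{A2}
\sum_{j=0}^{n-1}\frac{\alpha_j\eps^{l-j}}{(l-j)!}=O(\delta),\qquad n\le l\le2n-1.
\end{equation}
Fix $0\le d<n$ and put $q=n-d$. For $0\le k<q$, multiply the equation with $l=n+k$ by $\eps^{q-1-k}$. The terms with $j<d$ become $O(|\eps|^{2q})$, and they are absent if $d=0$. Thus
\[
\sum_{m=0}^{q-1}\frac{\alpha_{d+m}\,\eps^{2q-1-m}}{(q+k-m)!}=O\big(\delta+\mathbf 1_{d>0}|\eps|^{2q}\big).
\]
The matrix $\big(1/(q+k-m)!\big)_{0\le k,m<q}$ is nonsingular. Indeed, after row $k$ is multiplied by $(q+k)!$, column $m$ is a monic polynomial of degree $m$ in $k$, which gives a Vandermonde determinant. Hence
\begin{equation}\label{A3}
|\alpha_d|\,|\eps|^{2q-1}\lesssim\delta+\mathbf 1_{d>0}|\eps|^{2q}.
\end{equation}
With $d=0$ this shows that $\eps\to0$ uniformly as $\delta\to0$. With $d=n-\rho_i$ the last term can then be absorbed into the left-hand side, so $|\eps|^{2\rho_i-1}\lesssim\delta$. Finally, $\|\hat p_i-\bar p_i\|\lesssim|\eps|+\delta$.

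\subsection{Proof of Theorem 1 and Remark 1}

The first bound in \eqref{up} follows from Lemmas 1 and 2. The factors $f(s)$ and $f(-s)$ in \eqref{sf} are coprime, so they depend smoothly on their product. Over a regular class $f$ stays in a compact set of Hurwitz polynomials. Hence
\[
\delta_m:=\|\hat K-K\|+\|\hat\eta-\eta\|=O_P(t_m^{-1/2}).
\]

The process $\xi^*=Tx^*$ obeys the differential equation in \eqref{obs} with the true parameters, and $\xi^*=O_P(1)$. On the event that $\delta_m$ is small, the impulse responses of the two filters differ by $O(\delta_me^{-\alpha\tau})$ for a fixed $\alpha>0$. On this event, for $2t_m\le t<4t_m$,
\begin{multline*}
\|\hat\xi(t)-\xi^*(t)\|\lesssim e^{-\alpha t_m}\|\xi^*(t_m)\|+\|V\|\\
+\delta_m\int_{t_m}^te^{-\alpha(t-\tau)}\big(\|x\|+|u|\big)d\tau,
\end{multline*}
where $V$ is the contribution of $dv$ on $[t_m,t]$. The last integral has bounded expectation. Given the past at $t_m$, the vector $V$ is centered Gaussian with covariance $O(\delta_m^2)$. Thus $\hat\xi-\xi^*=O_P(t^{-1/2})$. The second bound in \eqref{up} follows from
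\[
\hat x-\Lambda x^*=\hat T^{-1}(\hat\xi-\xi^*)+(\hat T^{-1}-\bar T^{-1})\xi^*.
\]

For Remark 1, fix the system. If an extended sum is at most $t^{-1/2}$ at some $\lambda$, then the argument leading to \eqref{A3}, with $d=0$, shows that $\lambda-\lambda_i\to0$ in probability. The coefficient of $z^{\deg p_i}$ then has a nonzero limit. So every $d<\deg p_i$ is rejected with probability tending to one. For $d=\deg p_i$ the minimum is $O_P(1/t)$, so this degree is accepted with probability tending to one. The term $l=d+1$ gives $\alpha_d\eps+O(\eps^2)=O_P(t^{-1/2})$, whence $\eps=O_P(t^{-1/2})$. The rest of the proof is unchanged.

\subsection{Proof of Theorem 2}

In this proof $\rho=\rho_i$, and $\eps\in(0,1)$ is small. The total variation distance (TV) and the Kullback--Leibler divergence (KL) do not increase under a common random transformation. The standard inequalities $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$ are also used.

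\emph{1) The two systems.} For $\rho\ge2$ let $P$ be the numerator of the diagonal Pad\'e approximant of the exponential:
\begin{equation}\label{A4}
\begin{gathered}
\deg P=\rho-1,\quad P(0)=1,\quad P'(0)=\tfrac12,\\
e^{-s}P(s)-P(-s)=O(s^{2\rho-1}).
\end{gathered}
\end{equation}
Put $p_i^\pm(s)=P(\pm\eps s)p_i(s)$, which has degree $n-1$. For $\rho=1$ put $p_i^\pm=p_i\pm\eps p_l$ with some $l\ne i$. Let $T_\pm$ be the matrix $T$ of $\Sigma_0$ with its $i$-th column replaced by $p_i^\pm$. Define $\Sigma_\pm$ by $x=T_\pm^{-1}\xi$, where
\[
d\xi=(A_c\xi+\psi_bu)\,d\tau+T_\pm dw+d\beta_0
\]
and the output is as in \eqref{can}. Here $\beta_0$ is a standard Brownian motion and $\xi(0)\sim N(0,\Pi_0)$. The matrix $\Pi_0$ is the stabilizing solution of the filter Riccati equation for the noises $\beta_0$ and $\sigma v$ alone. These systems meet Assumption 1 and tend to $\Sigma_0$ as $\eps\to0$.

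\emph{2) Elimination of the control.} Let $L_0=\Pi_0C_0/\sigma^2$ and let $f_0$ be the Hurwitz characteristic polynomial of $A_c-L_0C_0\T$. Define $Z$ by
\[
d\zeta=(A_c\zeta+\psi_bu)\,d\tau+L_0dZ,\quad dY=C_0\T\zeta\,d\tau+dZ,
\]
with $\zeta(0)=0$. By well-posedness, $(u,Y)$ is a causal function of $Z$, and this function is the same for both systems.

The error $\xi-\zeta$ does not depend on $u$. It is the sum of a part driven by $w$ and the error of the exact Kalman--Bucy filter for the Gaussian noises. The innovation of that filter is a Brownian motion \cite{KSH}. Hence $\dot Z$ is the sum of $n+1$ independent terms: white noise of intensity $\sigma^2$, the response of $p_i^\pm/f_0$ to $\dot w_i$, and the responses of $p_l/f_0$ to $\dot w_l$ for $l\ne i$. The last $n-1$ terms are common to both systems and may be discarded.

If $\rho=1$, conditioning on $w_i$ leaves a Gaussian shift and gives $\mathrm{KL}\lesssim t\eps^2$ on $[0,t]$. In parts 3)--5) let $\rho\ge2$.

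\emph{3) Reduction to responses of bounded support.} Let $h$ be the $\rho$-fold convolution of $e^{-\tau}\mathbf 1_{[0,1]}(\tau)$. It is supported in $[0,\rho]$, has $\rho-1$ bounded weak derivatives, and its Laplace transform is
\[
H(s)=\big((1-e^{-1-s})/(1+s)\big)^\rho .
\]
The function $\Theta=p_i/(f_0H)$ is the product of a proper stable rational function and $(1-e^{-1-s})^{-\rho}$. It is therefore the Laplace transform of a finite signed measure on $[0,\infty)$.

Let $\tau_k$ and $z_k$ be the times and sizes of the jumps of $w_i$, and let $\nu$ be their rate. Consider the record
\begin{equation}\label{A5}
\sum_kz_k\,[P(\pm\eps D)h](\cdot-\tau_k)+\text{white noise}
\end{equation}
on the whole line, with noise intensity $\sigma_0^2=\sigma^2/\sup_\omega|\Theta(\ii\omega)|^2$. Filtering it by $\Theta$ and adding independent Gaussian noise of spectral density $\sigma^2-\sigma_0^2|\Theta|^2$ reproduces the record of part 2). So it suffices to compare the laws of \eqref{A5}. By causality, shocks after time $t$ may be kept or dropped.

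Put
\[
h_+=[P(\eps D)h](\cdot-\eps),\qquad h_-=P(-\eps D)h .
\]
The points $\tau_k-\eps$ form a Poisson process on $[-\eps,\infty)$, which has a negative point with probability at most $\nu\eps$. Hence, at a cost of $\nu\eps$ in TV, the responses in \eqref{A5} may be replaced by $h_\pm$.

Let $H_\pm(\omega)$ be their Fourier transforms, and let
\[
W(\omega)=(1+|\omega|)^{-2\rho}(1+\eps|\omega|)^{2\rho-2}.
\]
Since $P$ is real, \eqref{A4} gives, uniformly in $\eps$,
\begin{equation}\label{A6}
\begin{gathered}
|H_+|^2=|H_-|^2\lesssim W,\\
|H_+-H_-|^2\lesssim W\Big(\frac{\eps|\omega|}{1+\eps|\omega|}\Big)^{4\rho-2}.
\end{gathered}
\end{equation}

\emph{4) Reduction to one shock.} Choose a smooth $\phi\ge0$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\phi(\tau-j)=1$; then $\int\phi=1$. Represent the shocks as independent Poisson groups with intensities $\nu\phi(\tau-j)\mathbf 1_{\tau\ge0}$, $j=0,\dots,\lceil t\rceil$. The responses of group $j$ are supported in $[j-1,j+\rho+2]$. Each instant belongs to at most $\rho+4$ such intervals.

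Let each group be observed separately on its interval, in independent white noise of intensity $\sigma_1^2=\sigma_0^2/(\rho+4)$. The original record is recovered by summing these observations and adding further noise.

For group $0$, reveal the shocks. Since $h_\pm\to h$ in $L^2$, its contribution to TV tends to zero as $\eps\to0$.

For $j\ge1$, generate the group from $N\sim\mathrm{Poisson}(2\nu)$ candidates. Each has a time with density $\phi(\cdot-j)$ and is retained with probability $1/2$. Reveal $N$ and the sizes, but neither the times nor which candidates are retained. Let each candidate be observed separately in independent white noise of intensity $\sigma_1^2/N$. The observation of the group is again recovered by summation, and it is pure noise if $N=0$.

\emph{5) One shock.} For a candidate of size $z$ put $\gamma=z^2N/\sigma_1^2\lesssim N$. After normalization, its likelihood ratio with respect to standard white noise $\dot v$ is
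\[
\mathcal L_\pm=\tfrac12+\tfrac12\,\E_\tau\exp\Big(\sqrt\gamma\langle h_\pm(\cdot-\tau),\dot v\rangle-\tfrac\gamma2\|h_\pm\|^2\Big).
\]
By \eqref{A6}, $h_+$ and $h_-$ have the same autocorrelation $R$. Let $R_\times$ be their cross-correlation. Let $\phi_2$ be the density of the difference of two independent candidate times; it is smooth, even and compactly supported.

Since $\mathcal L_-\ge\frac12$, the $\chi^2$ divergence is at most $2\E(\mathcal L_+-\mathcal L_-)^2$, with the expectation taken under pure noise. The expected product of two Gaussian likelihood ratios is the exponential of the inner product of their shifts. Therefore
\begin{equation}\label{A7}
\begin{aligned}
\chi^2&\le\int\phi_2\,\big(e^{\gamma R}-e^{\gamma R_\times}\big)d\tau\\
&\le\gamma\int\phi_2\,e^{\gamma R}(R-R_\times)\,d\tau\\
&=\frac{\gamma}{4\pi}\int\Psi(\omega)\,|H_+-H_-|^2d\omega,
\end{aligned}
\end{equation}
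where $\Psi$ is the Fourier transform of $\phi_2e^{\gamma R}$. The second line is convexity of the exponential. The third is Parseval's identity, using that $\Psi$ is real and even and that $|H_+|=|H_-|$.

The function $W$ is nonincreasing in $|\omega|$, is at most $(1+|\omega|)^{-2}$, and satisfies $W(\omega/2)\le4^\rho W(\omega)$. Hence, uniformly in $\eps$,
\[
(W*W)(\omega)\le2\|W\|_{L^1}W(\omega/2)\lesssim W(\omega).
\]
The Fourier transforms of $\phi_2$ and $R$ are $O(W)$. Expanding $e^{\gamma R}$ in its power series thus gives $|\Psi|\lesssim e^{O(\gamma)}W$. By \eqref{A6},
\[
W\,|H_+-H_-|^2\lesssim\eps^{4\rho-2}(1+|\omega|)^{-2},
\]
so \eqref{A7} yields $\chi^2\lesssim\gamma e^{O(\gamma)}\eps^{4\rho-2}$.

KL is additive over the conditionally independent observations, and $\E\,N^2e^{O(N)}<\infty$. So the groups $j\ge1$ together contribute $\mathrm{KL}\lesssim t\eps^{4\rho-2}$. For every $\rho\ge1$, the two laws of $(u,Y)$ on $[0,t]$ therefore satisfy
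\begin{equation}\label{A8}
\mathrm{TV}\lesssim\sqrt t\,\eps^{2\rho-1}+o(1)\quad\text{as }\eps\to0,
\end{equation}
uniformly in $t\ge1$ and in the control law.

\emph{6) Conclusion.} Take $\eps=\eps_0t^{-1/(4\rho-2)}$ with $\eps_0$ so small that $\mathrm{TV}\le1/3$ for large $t$. For any disjoint events $S_\pm$ determined by the data, $\mathbb P_+(S_+)+\mathbb P_-(S_-)\le4/3$. So for at least one sign, $S_\pm$ fails under $\mathbb P_\pm$ with probability at least $1/3$.

For $\rho\ge2$,
\[
\bar p_i^+-\bar p_i^-=\eps(s-c)\bar p_i+O(\eps^2).
\]
For $\rho=1$ the leading term is $2\eps(\bar p_l-\bar p_i)p_l(c)/p_i(c)$. In both cases $\|\bar p_i^+-\bar p_i^-\|\gtrsim\eps$. For small $\delta_0$ the events complementary to those in \eqref{low1} are disjoint, which proves \eqref{low1}.

Let $\rho\ge2$. Then $p_i^+(s)p_i^+(-s)=p_i^-(s)p_i^-(-s)$, so both systems have the same $F_2$, $K$ and $\eta$. Hence $\xi^*(t)$ is the same function of the data for both. The two targets are $x^\pm=\bar T_\pm^{-1}\xi^*(t)$, and
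\[
\bar T_\pm(x^--x^+)=(\bar p_i^+-\bar p_i^-)\,x_i^\mp .
\]
Thus $\|x^+-x^-\|\gtrsim\eps\max\{|x_i^+|,|x_i^-|\}$. Under $\Sigma_\pm$ one has $x_i^\pm=p_i^\pm(c)\,x_i^*$, and $p_i^\pm(c)\to p_i(c)\ne0$. For small $\delta_0$ the events complementary to those in \eqref{low2} are therefore disjoint, which proves \eqref{low2}.

\end{document}
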